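# The Arbitrarily Varying Channel with Finite State Lookahead at the Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the encoder of an arbitrarily varying channel (AVC) has no input constraint, and knows the state either causally or non-causally. In both cases, the random code capacity is known to equal the capacity under the worst i.i.d. state. We ask whether this remains true when the encoder sees $d$ states ahead, and show that it does not. For every $d\ge1$, we give an unconstrained AVC with two inputs and four states on which a periodic jammer is strictly more harmful than every i.i.d. jammer.

We then measure the effect for large $d$. For every finite deterministic channel under a state constraint, the random code capacity falls short of its non-causal value by $\kappa\frac{\log d}{d}+O\big(\frac{\log\log d}{d}\big)$, where a linear test determines $\kappa\in\{0,\frac12,1\}$. Under the worst i.i.d. state, the coefficient is $\min\{\kappa,\frac12\}$. In particular, on the binary memory with stuck-at defects, the jammer asymptotically doubles the loss. For general finite channels, we give a multi-letter capacity formula with an explicit error bound, and show that the coefficients $1$ and $\frac12$ are never exceeded.

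## Introduction

A transmitter that senses its channel often sees only a short way ahead. A write head, for instance, may inspect the next few memory cells before it writes. If the states follow no known statistics, the natural model is the arbitrarily varying channel (AVC) of Blackwell *et al.* [3], in which a jammer picks the state sequence.

Much of the theory rests on one principle: against random codes, the jammer can do no better than an i.i.d. state. Without side information (SI), this was shown in [3], and by Csiszár and Narayan [5] under constraints. Ahlswede [1] proved it for non-causal SI by his Robustification Technique, which turns a code for i.i.d. states into a code for the AVC by permuting time at random. The causal case appears in the book of Csiszár and Körner [4]. Pereg and Steinberg [13] observed that robustification is compatible with causality if one permutes Shannon strategies [14] instead of channel inputs. They thereby proved the principle for causal SI under a state constraint. The journal version of their work also treats non-causal SI under constraints.

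Neither argument applies to an encoder that sees $d$ states ahead, since a permutation destroys its window. Finite lookahead has been studied in other settings. Weissman and El Gamal [16] gave a computable multi-letter formula for i.i.d. states, and Erez *et al.* [8] considered additive interference. Dey *et al.* [6] studied a different question, in which the jammer's view of the input is delayed or advanced.

The closest quantitative results concern block schemes for i.i.d. states. The strong functional representation lemma of Li and El Gamal [11] shows that blocks of length $d$ come within $O(\frac{\log d}{d})$ of the Gel'fand–Pinsker capacity [9]. For exact channel synthesis, Sriramu and Wagner [15] showed that the logarithmic term can be halved in general and removed for singular channels, and they proved optimality for full-support channels. These results give no converse for an encoder with a sliding window and unlimited memory of the past.

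In this work, we ask whether the principle holds between its two known endpoints. We show that it fails for every $d\ge1$, even without constraints. For deterministic channels, we find the leading term of the loss due to finite lookahead. We do so for the AVC, for i.i.d. states, and for jammers with intermediate memory. To our knowledge, the converse is new even for i.i.d. states. Throughout, alphabets are finite, codes may use common randomness, and there is no input constraint.

Section 1 sets up the model, Section 2 states the results, and Section 3 gives examples. The proofs are in the appendices.

## 1. Definitions and Previous Results

### 1.1 Notation

Logarithms are to base 2, and $h$ is the binary entropy function. We write $s^k=(s_1,\dots,s_k)$. The set of probability mass functions on a finite set $\mathcal A$ is $\mathcal P(\mathcal A)$, and $Q^j$ is the $j$-fold product of $Q$. The letter $c$ denotes positive constants that may change from line to line. They never depend on the lookahead or on any block length.

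### 1.2 Channel Description

The channel $W(y|x,s)$ is memoryless, with finite alphabets $\mathcal X,\mathcal S,\mathcal Y$. Let $\rho(s)$ be the capacity of $W(\cdot|\cdot,s)$.

The states have costs $l(s)\ge0$, with $l(s_0)=0$ for some $s_0$. Put $l^n(s^n)=\frac1n\sum_i l(s_i)$. For a state constraint $\Lambda>0$, define
$$\mathcal P_k(\Lambda)=\{Q\in\mathcal P(\mathcal S^k):\ \mathbb E_Q\,l^k(S^k)\le\Lambda\}.$$
The unconstrained AVC is the case $l\equiv0$, and then we omit $\Lambda$.

### 1.3 Coding and Capacity under a State Constraint

**Definition 1 (Random code with lookahead).** Let $d\in\{0,1,\dots,\infty\}$. The message $M$ is uniform on $\{1,\dots,2^{nR}\}$, and the encoder and decoder share an independent random variable $\gamma$. The input at time $i$ is a function of $(M,\gamma,S^{\min\{i+d,n\}})$. The decoder estimates $M$ from $(Y^n,\gamma)$. The state sequence is independent of $(M,\gamma)$.

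Thus $d=0$ is causal SI and $d=\infty$ is non-causal SI.

**Definition 2 (Capacities).** The random code capacity $C_d^\star(\Lambda)$ is the supremum of the rates at which the error probability can be made to vanish as $n\to\infty$, uniformly over all $s^n$ with $l^n(s^n)\le\Lambda$.

For $Q\in\mathcal P(\mathcal S^m)$, let $C_d(Q)$ be the capacity per channel use when the state sequence is a concatenation of independent blocks with law $Q$. Put
$$C_{d,m}(\Lambda)=\inf_{Q\in\mathcal P_m(\Lambda)}C_d(Q).$$

We call $m$ the memory of the jammer. In particular, $C_{d,1}(\Lambda)$ is the capacity under the worst i.i.d. state. Note that $C_d(Q^j)=C_d(Q)$.

**Definition 3 (Block strategies).** Let $\mathcal T_{k,d}$ be the set of maps $t:\mathcal S^k\to\mathcal X^k$ whose $i$th coordinate depends only on $s^{\min\{i+d,k\}}$. For $Q\in\mathcal P(\mathcal S^k)$, let
$$B_{k,d}(Q)=\max I(T;Y^k).$$
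The maximum is over random $T\in\mathcal T_{k,d}$ independent of $S^k\sim Q$, with $X^k=T(S^k)$.

If $k\le d+1$, then $\mathcal T_{k,d}$ contains all maps. The function $B_{k,d}$ is continuous and convex in $Q$.

### 1.4 Known Capacity Results

Our proofs use the following two results.

* **No SI** [5]. Under a state constraint $\Lambda>0$, the random code capacity of an AVC without SI is $\min_{q\in\mathcal P_1(\Lambda)}\max_{p(x)}I_q(X;Y)$.
* **Non-causal SI, i.i.d. state** [9], [7, Chapter 7]. For $q\in\mathcal P(\mathcal S)$,
$$C_\infty(q)=\max\,[I(U;Y)-I(U;S)],\tag{1}$$
where the maximum is over $P(u|s)$ and $X=\xi(U,S)$, with $|\mathcal U|\le|\mathcal X||\mathcal S|$.

The principle described in the Introduction [1, 4, 13] reads
$$C_d^\star(\Lambda)=C_{d,1}(\Lambda)\qquad\text{for } d=0\text{ and } d=\infty.\tag{2}$$

## 2. Results

### 2.1 General Channels

We begin with block-i.i.d. states. The upper bound below reveals to both terminals the states in guard intervals, which are long enough that the encoder cannot see across them.

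**Lemma 1.** *Let $d<\infty$.*

1. *For $Q\in\mathcal P(\mathcal S^k)$, we have $kC_d(Q)\ge B_{k,d}(Q)$.*
2. *For $Q'\in\mathcal P(\mathcal S^L)$ and $Q''\in\mathcal P(\mathcal S^D)$ with $D\ge d$,*
$$(L+D)\,C_d(Q'\times Q'')\le B_{L,d}(Q')+\sum_{i=1}^D\mathbb E_{Q''}\rho(S_i).$$

Lemma 1 is proved in Appendix A. It yields an AVC counterpart of the multi-letter formula of [16].

**Theorem 2.** *For every AVC, every $d\le\infty$ and every $m$, we have $C_d^\star(\Lambda)\le C_{d,m}(\Lambda)$. For $d<\infty$, put $b_k=\frac1k\min_{Q\in\mathcal P_k(\Lambda)}B_{k,d}(Q)$. Then*
$$b_k\le C_d^\star(\Lambda)\le C_{d,k+d}(\Lambda)\le b_k+\frac dk\log|\mathcal Y|.$$
*Hence $C_d^\star(\Lambda)=\lim_k b_k=\inf_m C_{d,m}(\Lambda)$.*

The proof is in Appendix B. By (2), the infimum is attained at $m=1$ for causal and for non-causal SI. This extends to no other value of $d$.

**Theorem 3.** *For every $1\le d<\infty$, there is an unconstrained AVC with $|\mathcal X|=2$, $|\mathcal S|=4$ and $|\mathcal Y|=6$ such that*
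$$C_d^\star+\frac1{8(d+1)^2}\le C_{1,1}\le C_{d,1}.$$

On this channel, lookahead $d$ against the jammer is worth less than lookahead $1$ against any i.i.d. state. The channel is described in Example 1 and analyzed in Appendix F.

Next we bound the loss relative to non-causal SI. The following lemma combines the exponential representation of [11] with the quantized log-likelihood used in [15]. We need a form that holds for every state law.

**Lemma 4.** *Let $k\le d+1$ and $S^k\sim Q$. Let $U$ be finite-valued, generated by $P(u|s^k)$, and let $X^k=\xi(U,S^k)$. Put $\imath=-\log P(U|S^k)$. For every real function $a$,*
$$B_{k,d}(Q)\ge I(U;Y^k)-I(U;S^k)-\log\big(1+\mathbb E|\imath-a(U)|\big)-6.$$
*The bound is met by a strategy $T$ whose law depends only on $P(u|s^k)$ and $\xi$.*

**Theorem 5.** *There is a constant $c$, depending only on the alphabets, such that for every AVC, every $d<\infty$ and every $q\in\mathcal P(\mathcal S)$,*
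$$C_\infty^\star(\Lambda)-C_d^\star(\Lambda)\le\frac{\log(d+1)+c}{d+1},\qquad C_\infty(q)-C_d(q)\le\frac{\frac12\log(d+1)+c}{d+1}.$$

Both statements are proved in Appendix C. The leading term of the second bound also follows from [11, 15]. We show next that neither coefficient can be improved.

### 2.2 Deterministic Channels

A channel is *deterministic* if $Y=\varphi(X,S)$ for some function $\varphi$. Define
$$A_s=\{\varphi(x,s):x\in\mathcal X\},\qquad r(s)=\log|A_s|,\qquad r(s^k)=\sum_{i=1}^kr(s_i).$$
Then $\rho=r$. Let $P^\circ(\cdot|s)$ be the uniform distribution on $A_s$. We call the output $\widetilde Y^k$ of the memoryless channel $P^\circ$ with input $S^k$ the *ideal output*.

The expression in (1) is at most $H(Y|S)\le\mathbb E_q\,r(S)$, and $U=Y=\widetilde Y$ attains this value. Hence $C_\infty(q)=\mathbb E_q\,r(S)$, and by (2) the non-causal capacity of the AVC is
$$\mathsf R(\Lambda)=\min_{q\in\mathcal P_1(\Lambda)}\mathbb E_q\,r(S).\tag{3}$$

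Lemma 4 says that little is lost if $r(S^k)$ can be estimated from the ideal output. The key to our converse is that uncertainty about $r(S^k)$ must be paid for by every strategy, including strategies that do not produce the ideal output.

**Lemma 6.** *Let the channel be deterministic and $S^L\sim Q$. Let*
$$G=\sum_{y^L}\max_j\Pr\big(\lfloor r(S^L)\rfloor=j,\ \widetilde Y^L=y^L\big)$$
*be the best probability of guessing $\lfloor r(S^L)\rfloor$ from the ideal output. Then, for every $d$,*
$$B_{L,d}(Q)\le\mathbb E\,r(S^L)-\log\frac1G+4.$$

The proof is in Appendix D. The size of the uncertainty is governed by the following index.

**Definition 4.** For a nonempty set $F\subseteq\mathcal S$, define $\kappa(F)$ as follows.

* $\kappa(F)=0$ if some $a:\mathcal Y\to\mathbb R$ satisfies $a(y)=r(s)$ for all $s\in F$ and $y\in A_s$. Equivalently, any two intersecting sets $A_s,A_{s'}$ with $s,s'\in F$ have equal size.
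* $\kappa(F)=\frac12$ if this fails, but some $a$ satisfies $\sum_yP^\circ(y|s)a(y)=r(s)$ for all $s\in F$.
* $\kappa(F)=1$ otherwise.

In words, the ideal output either determines $r(s)$, or only provides an unbiased estimate of it, or does neither.

**Theorem 7.** *Let the channel be deterministic and $\Lambda>0$. Let $F$ be the union of the supports of the minimizers in (3), and put $\kappa=\kappa(F)$ and $\epsilon_d=\frac{\log\log d}{d}$. The following hold as $d\to\infty$.*

1. *The random code capacity satisfies*
$$C_d^\star(\Lambda)=\mathsf R(\Lambda)-\kappa\,\frac{\log d}{d}+O(\epsilon_d).$$
2. *Uniformly in $1\le m\le d/\log d$,*
$$C_{d,m}(\Lambda)=\begin{cases}\mathsf R(\Lambda)-\kappa\,\dfrac{\log d}{d}+O(\epsilon_d)&\text{if }\kappa\le\frac12,\\[2mm]\mathsf R(\Lambda)-\dfrac{\log d+\log m}{2d}+O(\epsilon_d)&\text{if }\kappa=1.\end{cases}$$
3. *For every fixed $q\in\mathcal P(\mathcal S)$,*
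$$C_d(q)=\mathbb E_q\,r(S)-\min\{\kappa(\operatorname{supp}q),\tfrac12\}\,\frac{\log d}{d}+O(\epsilon_d).$$

Theorem 7 is proved in Appendix E. Memory improves the jammer's leading coefficient if and only if $\kappa=1$. In that case, memory $d^{\eta}$ with $0\le\eta<1$ gives the coefficient $(1+\eta)/2$, so the full effect requires memory $d^{1-o(1)}$. The jammer repeatedly redraws its state distribution along a direction that changes the mean of $r$ and leaves the law of the ideal output unchanged.

*Remark.* The lower bounds on $C_{d,1}$ in Theorems 3 and 7 use a strategy distribution that does not depend on $q$. By the compound channel coding theorem [2], a single code achieves them for all admissible i.i.d. states at once. Thus what fails is precisely the passage from the compound channel to the AVC.

## 3. Examples

**Example 1 (A typewriter with a resting state).** Fix $d\ge1$ and put $\delta=\frac1{4(d+1)}$. Let $\mathcal X=\{0,1\}$ and $\mathcal S=\mathbb Z_3\cup\{*\}$, with no constraint. In a state $s\in\mathbb Z_3$,
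$$Y=s+1+X \bmod 3.$$
In the state $*$, the channel is a binary erasure channel of capacity $\frac23+\delta$, whose three output symbols lie outside $\mathbb Z_3$. Appendix F shows that
$$C_d^\star\le\tfrac23+\delta-4\delta^2,\qquad C_{1,1}\ge\tfrac23+\delta-2\delta^2,\tag{4}$$
which proves Theorem 3.

Under a uniform state, an isolated typewriter letter carries $\frac23$ of a bit, whereas two letters seen together carry at least $\log3>\frac43$ bits. The jammer therefore separates the typewriter letters by $d$ resting states. An i.i.d. state cannot keep them apart.

**Example 2 (Memory with stuck-at defects [10]).** Each binary cell is working, stuck at $0$, or stuck at $1$. The sets $A_s$ are $\{0,1\}$, $\{0\}$ and $\{1\}$. At most a fraction $\Lambda\in(0,1)$ of the cells are stuck. Then $\mathsf R(\Lambda)=1-\Lambda$, and $F$ contains all three states.

The stuck states force $a(0)=a(1)=0$ in Definition 4, while the working state requires $\frac12(a(0)+a(1))=1$. Hence $\kappa=1$, and
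$$C_d^\star(\Lambda)=1-\Lambda-\frac{\log d}{d}+O(\epsilon_d),\qquad C_{d,1}(\Lambda)=1-\Lambda-\frac{\log d}{2d}+O(\epsilon_d).$$
To come within a given small gap of $1-\Lambda$, the encoder needs asymptotically twice as much lookahead against the jammer as against the worst i.i.d. defects. This example also shows that both coefficients in Theorem 5 are sharp.

If cells can be stuck only at $1$, then $a(0)=2$, $a(1)=0$ is an unbiased estimate, and $\kappa=\frac12$. The decoder can now read the density of defects from the output, and memory does not improve the jammer's leading term.

To summarize, the worst-i.i.d. formula fails at every finite positive lookahead, and for deterministic channels we have found the leading term of the loss. We have not determined the exact coefficient for general noisy channels, nor whether the $\log\log d$ term in Theorem 7 is needed.

## Appendix A. Proof of Lemma 1

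### Part 1

Apply one strategy from $\mathcal T_{k,d}$ to each state block. This respects the lookahead and creates a discrete memoryless channel from $\mathcal T_{k,d}$ to $\mathcal Y^k$, whose capacity is $B_{k,d}(Q)$.

### Part 2

Take $n=J(L+D)$. In each period, call the first $L$ positions the *core* and the last $D$ the *guard*. Let $\mathbf S_j,\mathbf Y_j$ be the states and outputs of core $j$, and let $\mathbf Y_g$ collect all guard outputs. Let $V$ consist of $\gamma$ and all guard states. Since $M$ is independent of $V$, Fano's inequality gives, for an achievable rate $R$,
$$nR-o(n)\le I(M;\mathbf Y^J|V)+I(M;\mathbf Y_g|\mathbf Y^J,V).\tag{5}$$

The inputs are determined by $(M,\gamma,S^n)$, and the channel is memoryless. Hence the second term in (5) is at most
$$\sum_{i\text{ in a guard}}\big[H(Y_i|S_i)-H(Y_i|X_i,S_i)\big]\le J\sum_{i=1}^D\mathbb E_{Q''}\rho(S_i).$$

Since $D\ge d$, the encoder sees no state of core $j+1$ while it transmits in core $j$. This has two consequences. First, the input in core $j$ is $T_j(\mathbf S_j)$, where $T_j\in\mathcal T_{L,d}$ is a function of $(M,V,\mathbf S^{j-1})$. Second, $\mathbf S_j$ is independent of $(M,V,\mathbf S^{j-1},\mathbf Y^{j-1})$. Therefore
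$$I(M;\mathbf Y_j|\mathbf Y^{j-1},V)\le I(M,V,\mathbf S^{j-1},\mathbf Y^{j-1};\mathbf Y_j)=I(T_j;\mathbf Y_j)\le B_{L,d}(Q').$$
Sum over $j$, substitute in (5), and let $J\to\infty$. ∎

## Appendix B. Proof of Theorem 2

### Lower Bound

Consider the AVC without SI whose input is $t\in\mathcal T_{k,d}$, whose state is $s^k$ with cost $l^k(s^k)$, and whose transition law is $W^k(y^k|t(s^k),s^k)$. By [5], its random code capacity is $kb_k$. Its codes are codes with lookahead $d$ for $W$, so $C_d^\star(\Lambda)\ge b_k$.

If $k$ does not divide $n$, discard the remaining positions. This raises the effective state constraint by $O(1/n)$. The change is harmless, because $b_k$ is convex in $\Lambda$ and hence continuous for $\Lambda>0$.

### Upper Bound

First we check that $C_d(Q)$ is continuous in $Q\in\mathcal P(\mathcal S^m)$. For $d=\infty$, this follows from (1) applied to the $m$-fold channel. For $d<\infty$, fix a multiple $D\ge d$ of $m$. For every multiple $L$ of $m$, Lemma 1 gives
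$$0\le C_d(Q)-\frac1LB_{L,d}(Q^{L/m})\le\frac DL\log|\mathcal Y|.$$
Thus $C_d$ is a uniform limit of continuous functions.

If $\mathbb E_Q\,l^m(S^m)<\Lambda$, the block-i.i.d. state sequence obeys the constraint with probability tending to one. Every reliable sequence of AVC codes is then reliable for this state law, so $C_d^\star(\Lambda)\le C_d(Q)$. Mixing $Q$ with the point mass at $(s_0,\dots,s_0)$ and using continuity extends the inequality to all $Q\in\mathcal P_m(\Lambda)$. Hence $C_d^\star(\Lambda)\le C_{d,m}(\Lambda)$.

Finally, let $Q'$ attain $b_k$, and let $Q''$ be the point mass at $(s_0,\dots,s_0)\in\mathcal S^d$. Then $Q'\times Q''\in\mathcal P_{k+d}(\Lambda)$, and Lemma 1 gives
$$(k+d)\,C_{d,k+d}(\Lambda)\le kb_k+d\log|\mathcal Y|.\qquad∎$$

## Appendix C. Proofs of Lemma 4 and Theorem 5

### Proof of Lemma 4

Let $\tau=(\tau_u)_{u\in\mathcal U}$ be i.i.d. exponential variables of mean one, independent of $S^k$. Set
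$$U=\arg\min_u\frac{\tau_u}{P(u|S^k)}.$$
Given $S^k$, the minimizer has law $P(\cdot|S^k)$. The minimum value is exponential with mean one and is independent of the minimizer. Thus $(S^k,U)$ has the required joint law, and with $K=\lfloor\imath\rfloor$,
$$\mathbb E[\tau_U|S^k,U]=P(U|S^k)\le2^{-K}.\tag{6}$$
The vector $\tau$ determines the map $T:s^k\mapsto\xi(U,s^k)$, which lies in $\mathcal T_{k,d}$ because $k\le d+1$. We have
$$I(T;Y^k)=I(\tau;Y^k)\ge I(U;Y^k)-H(U|\tau)=I(U;Y^k)-H(U)+I(\tau;U).\tag{7}$$

By the chain rule, $I(\tau;U)\ge I(\tau;U,K)-H(K|U)$. To bound $I(\tau;U,K)$, consider a trial conditional law of $\tau$ given $(U,K)$. Under this law the coordinates are independent, $\tau_U$ is exponential with rate $2^K$, and the others have rate one. Its density with respect to the law of $\tau$ is $2^K\exp(-(2^K-1)\tau_U)$. Non-negativity of relative entropy and (6) give
$$I(\tau;U,K)\ge\mathbb E\big[K-(2^K-1)\tau_U\log e\big]\ge H(U|S^k)-1-\log e.\tag{8}$$

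To bound $H(K|U)$, put $Z=K-\lfloor a(U)\rfloor$, so that $|Z|\le|\imath-a(U)|+1$. A non-negative integer variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$. Hence
$$H(K|U)\le1+H(|Z|)\le\log\big(1+\mathbb E|\imath-a(U)|\big)+2+\log e.\tag{9}$$
The lemma follows from (7)–(9), since $3+2\log e<6$. ∎

### Proof of Theorem 5

Let $k=d+1$, and let $Q$ attain $b_k$. Choose $(U,\xi)$ attaining (1) for the $k$-fold channel with state law $Q$. Then $\mathbb E\,\imath\le\log|\mathcal U|\le k\log(|\mathcal X||\mathcal S|)$. Theorem 2 and Lemma 4 with $a=0$ give
$$kC_d^\star(\Lambda)\ge B_{k,d}(Q)\ge kC_\infty(Q)-\log k-c\ge kC_\infty^\star(\Lambda)-\log k-c.$$

For the second bound, use the $k$-fold product of an optimizer of (1) for $q$. Then $\imath$ is a sum of $k$ independent terms. Each has second moment at most $2|\mathcal X||\mathcal S|$, because $p\log^2p\le2$ on $(0,1]$. With the constant function $a=\mathbb E\,\imath$, we get $\mathbb E|\imath-a|\le\sqrt{2k|\mathcal X||\mathcal S|}$. Now apply Lemma 4 and part 1 of Lemma 1. ∎

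## Appendix D. Proof of Lemma 6

We drop the superscript $L$ and write $A_s=\prod_iA_{s_i}$, so that $|A_s|=2^{r(s)}$. Put $K=\lfloor r(S)\rfloor$ and
$$g(y)=\max_j\Pr(K=j,\ \widetilde Y=y)=\max_j\sum_{s:\ \lfloor r(s)\rfloor=j,\ y\in A_s}Q(s)\,2^{-r(s)}.$$
Then $g/G$ is a probability distribution.

For a fixed strategy $t$, the output is a function $Y_t$ of $S$ with $Y_t\in A_S$. Let $P_t$ be its law, and note that $g(y)>0$ whenever $P_t(y)>0$. Using $g/G$ as a reference output distribution,
$$B_{L,d}(Q)\le\max_tD(P_t\,\|\,g/G)=\log G+\max_t\mathbb E\log\frac{P_t(Y_t)}{g(Y_t)}.\tag{10}$$

Fix $t$. The event $Y_t=y$ implies $y\in A_S$, and $K=j$ implies $2^{r(S)}<2^{j+1}$. Therefore $\Pr(Y_t=y,K=j)\le2^{j+1}g(y)$. Summing over $j\le x$ gives, for every real $x$,
$$\Pr(Y_t=y,\ r(S)\le x)\le2^{x+2}g(y).\tag{11}$$
Define
$$\Delta=\log\frac{P_t(Y_t)}{g(Y_t)}-r(S).$$
Taking $x=\log\frac{P_t(y)}{g(y)}-u$ in (11) yields $\Pr(\Delta\ge u\,|\,Y_t=y)\le2^{2-u}$. Hence
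$$\mathbb E\Delta\le2+\int_2^\infty2^{2-u}\,du=2+\log e<4.$$
Substituting in (10) proves the lemma. ∎

## Appendix E. Proof of Theorem 7

Write $\mathsf R=\mathsf R(\Lambda)$. By averaging minimizers of (3), we obtain a minimizer $q^*$ whose support is exactly $F$.

### Lower Bound

In Lemma 4, take $U=\widetilde Y^k$, and let $\xi$ choose an input that produces this output. Then $Y^k=U$ and $\imath=r(S^k)$. For $k\le d+1$, every $Q$ and every real function $a$ on $\mathcal Y^k$,
$$B_{k,d}(Q)\ge\mathbb E\,r(S^k)-\log\big(1+\mathbb E|r(S^k)-a(\widetilde Y^k)|\big)-6.\tag{12}$$
Here the strategy ranks the words of $\mathcal Y^k$ uniformly at random and produces the first word that the state allows.

*Part 1.* By strict complementary slackness for the linear program (3), there is $\lambda\ge0$ such that
$$\zeta(s)=r(s)+\lambda(l(s)-\Lambda)-\mathsf R$$
vanishes on $F$ and is positive outside $F$. Choose $\zeta_0>0$ with $\zeta\ge\zeta_0$ outside $F$. Let $k=d+1$ and $Q\in\mathcal P_k(\Lambda)$, and let $\nu$ be the expected number of indices $i$ with $S_i\notin F$. Then
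$$\mathbb E\,r(S^k)\ge k\mathsf R+\zeta_0\nu.$$

Take $a(y^k)=\sum_ia(y_i)$, where the one-letter function $a$ comes from Definition 4 if $\kappa\le\frac12$ and is zero if $\kappa=1$. Given $S^k=s^k$, the terms $r(s_i)-a(\widetilde Y_i)$ are independent and bounded. Those with $s_i\in F$ vanish if $\kappa=0$ and have mean zero if $\kappa=\frac12$. In all three cases,
$$\mathbb E|r(S^k)-a(\widetilde Y^k)|\le c(k^\kappa+\nu).$$
By (12),
$$B_{k,d}(Q)\ge k\mathsf R-\kappa\log k+\big[\zeta_0\nu-\log(1+c+c\nu)\big]-6.$$
The bracket is bounded below over $\nu\ge0$. Theorem 2 now gives
$$C_d^\star(\Lambda)\ge\mathsf R-\frac{\kappa\log(d+1)+c}{d+1}.$$

*Part 2.* If $\kappa\le\frac12$, use $C_{d,m}(\Lambda)\ge C_d^\star(\Lambda)$. If $\kappa=1$, let $Q\in\mathcal P_m(\Lambda)$ and $k=m\lfloor(d+1)/m\rfloor$. Under $Q^{k/m}$, the variable $r(S^k)$ has mean at least $k\mathsf R$ and variance at most $km\log^2|\mathcal Y|$. Take $a$ in (12) to be this mean. By Lemma 1,
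$$C_d(Q)\ge\mathsf R-\frac{\frac12\log(km)+c}{k}.$$
Since $d-d/\log d\le k\le d+1$, the last fraction equals $\frac{\log(dm)}{2d}+O(1/d)$.

*Part 3.* Apply (12) to $q^k$ with $k=d+1$. If $\kappa(\operatorname{supp}q)=0$, the function from Definition 4 makes the estimation error zero. Otherwise take $a=k\,\mathbb E_q\,r(S)$, for which the expected error is at most $c\sqrt k$. Conclude by Lemma 1.

### Upper Bound

When the relevant index $\kappa$ is zero, all three upper bounds follow from $C_d(q)\le C_\infty(q)=\mathbb E_q\,r(S)$ and Theorem 2, with $q=q^*$ for parts 1 and 2.

Now let $q$ satisfy $\kappa(\operatorname{supp}q)>0$. Put $p(y)=\sum_sq(s)P^\circ(y|s)$. There are $s',s''\in\operatorname{supp}q$ and $y_0\in A_{s'}\cap A_{s''}$ with $r(s')\ne r(s'')$. For $1\le m\le d/\log d$, set
$$L=m\Big\lceil\frac{d}{m\log d}\Big\rceil,\qquad D=m\Big\lceil\frac dm\Big\rceil.$$
Then
$$\frac d{\log d}\le L\le\frac{2d}{\log d},\qquad d\le L+D\le d+\frac{3d}{\log d}.\tag{13}$$
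Let $Q\in\mathcal P(\mathcal S^m)$ have all one-letter marginals equal to $q$. Apply Lemma 1 with $Q'=Q^{L/m}$ and $Q''=Q^{D/m}$, and then Lemma 6. Since $\rho=r$,
$$C_d(Q)\le\mathbb E_q\,r(S)-\frac{\log(1/G)-4}{L+D},\tag{14}$$
where $G$ is computed for $Q^{L/m}$. Each revealed guard letter contributes exactly the non-causal rate, which is why the guard may be much longer than the core. It remains to bound $G$.

*An i.i.d. state.* Take $m=1$ and $Q=q$. Call $y^L$ *typical* if it has positive probability under $p^L$ and contains $y_0$ at least $Lp(y_0)/2$ times. The ideal output is typical except with exponentially small probability.

Given $\widetilde Y^L=y^L$, the variables $r(S_i)$ are independent and lie in $[0,\log|\mathcal Y|]$. Those with $y_i=y_0$ have a fixed positive variance. For typical $y^L$, the total variance is therefore at least a constant times $L$. The Berry–Esseen theorem for independent bounded summands gives
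$$\Pr\big(\lfloor r(S^L)\rfloor=j\,\big|\,y^L\big)\le\frac c{\sqrt L}\qquad\text{for all }j.\tag{15}$$
Hence $G\le c/\sqrt L$, and (13) and (14) yield
$$C_d(q)\le\mathbb E_q\,r(S)-\frac{\log d}{2d}+O(\epsilon_d).$$
This proves part 3. Since $C_d^\star(\Lambda)\le C_{d,m}(\Lambda)\le C_d(q^*)$ for all $m$, it also proves parts 1 and 2 when $\kappa=\frac12$.

*A jammer with memory.* Let $\kappa=1$ and $q=q^*$. On $F$, the function $r$ is not in the span of the functions $s\mapsto P^\circ(y|s)$. Thus there is a vector $v$ supported on $F$ with
$$\sum_sv(s)P^\circ(y|s)=0\ \text{ for all }y,\qquad\beta:=\sum_sv(s)r(s)>0.\tag{16}$$
Summing over $y$ shows that $\sum_sv(s)=0$. Scale $v$ so that $|v(s)|\le q(s)/2$ for all $s$.

In each block of length $m$, the jammer draws a fresh $\theta$ uniformly from $[-1,1]$ and then draws the states i.i.d. from $q+\theta v$. The resulting block law $Q$ has marginals $q$, so $Q\in\mathcal P_m(\Lambda)$.

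Let $\boldsymbol\theta=(\theta_1,\dots,\theta_{L/m})$ be the parameters used in the core. By (16), $\widetilde Y^L$ has law $p^L$ for every $\boldsymbol\theta$, and so it is independent of $\boldsymbol\theta$. Given $(y^L,\boldsymbol\theta)$, the states are independent. For $i$ in block $b$,
$$\Pr(S_i=s\,|\,y^L,\boldsymbol\theta)=\frac{(q(s)+\theta_bv(s))\,P^\circ(y_i|s)}{p(y_i)}.$$
These probabilities are at least half of their values at $\theta_b=0$. Hence the variance of $r(S_i)$ at positions with $y_i=y_0$ is bounded away from zero. For typical $y^L$, the bound (15) therefore holds conditionally on every $\boldsymbol\theta$, with a uniform constant.

For $p(y)>0$, define
$$\psi(y)=\frac1{p(y)}\sum_sv(s)P^\circ(y|s)r(s),$$
so that $\mathbb E_p\psi=\beta$. The conditional mean of $r(S^L)$ given $(y^L,\boldsymbol\theta)$ has the form
$$\mu=\mu_0(y^L)+\sum_b\theta_b\Psi_b,\qquad\Psi_b=\sum_{i\text{ in block }b}\psi(y_i).$$
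Add to the definition of typicality the requirement $\sum_i\psi(y_i)\ge L\beta/2$. Atypical outputs still have exponentially small probability.

Fix a typical $y^L$. The $\theta_b$ remain independent and uniform given $y^L$. By the Cauchy–Schwarz inequality, the variance of $\mu$ satisfies
$$\sigma^2=\frac13\sum_b\Psi_b^2\ge\frac m{3L}\Big(\frac{L\beta}2\Big)^2=\frac{\beta^2Lm}{12}.$$
As a sum of independent uniform variables, $\mu$ has a log-concave density. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [12, Lemma 5.5]. Put $w=\sqrt{L\ln L}\,\log|\mathcal Y|$. For every integer $j$,
$$\Pr\big(|\mu-j|\le w+1\,\big|\,y^L\big)\le\frac{2(w+1)}\sigma\le c\sqrt{\frac{\log L}m}.$$

For those $\boldsymbol\theta$ with $|\mu-j|\le w+1$, we use the conditional form of (15). For all other $\boldsymbol\theta$, Hoeffding's inequality bounds the conditional probability of $\lfloor r(S^L)\rfloor=j$ by $2/L^2$. Thus
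$$\Pr\big(\lfloor r(S^L)\rfloor=j\,\big|\,y^L\big)\le c\sqrt{\frac{\log L}{Lm}}+\frac2{L^2}.$$
Maximize over $j$, average over $y^L$, and use $m\le L$. This gives $G\le c\sqrt{\log L/(Lm)}$. By (13) and (14),
$$C_{d,m}(\Lambda)\le C_d(Q)\le\mathsf R-\frac{\log d+\log m}{2d}+O(\epsilon_d),$$
uniformly in $m$. This proves part 2. Taking $m=\lfloor d/\log d\rfloor$ and using $C_d^\star(\Lambda)\le C_{d,m}(\Lambda)$ proves part 1. ∎

## Appendix F. Analysis of Example 1

### Upper Bound

In Lemma 1, take $L=1$ and $D=d$. Let $Q'$ be uniform on $\mathbb Z_3$, and let $Q''$ be the point mass at $(*,\dots,*)$.

In a state $s\in\mathbb Z_3$, the output differs from $s$. Hence no strategy produces the same output in all three states, and $H(Y|T)\ge h(\frac13)$. It follows that $B_{1,d}(Q')\le\log3-h(\frac13)=\frac23$. By Theorem 2 and Lemma 1,
$$C_d^\star\le\frac{\frac23+d(\frac23+\delta)}{d+1}=\tfrac23+\delta-4\delta^2.$$

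### Lower Bound

Fix $q\in\mathcal P(\mathcal S)$ and put $\alpha=q(\mathbb Z_3)$. We use blocks of length two. Let $\Pi$ record which of the two states equal $*$. With lookahead one, the encoder knows both states at the start of the block. The decoder reads $\Pi$ from the output, so $I(T;Y^2)=I(T;Y^2|\Pi)$. We build $T$ from independent components, as follows.

*A letter in state $*$.* Send a uniform bit. This contributes $\frac23+\delta$.

*A single typewriter letter.* Order $\mathbb Z_3$ uniformly at random, and produce the first element that differs from the state. For a uniform state, the mutual information is $\log3-h(\frac13)=\frac23$. The mutual information is convex in the state law and invariant under permutations of $\mathbb Z_3$. It is therefore at least $\frac23$ for every state law.

*Two typewriter letters.* Choose $j\in\mathbb Z_3$ uniformly. Since $x_2-x_1$ takes every value modulo $3$, the encoder can arrange that $y_2-y_1=j$. This contributes $\log3$.

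Averaging over $\Pi$,
$$B_{2,1}(q^2)\ge\tfrac43+2\delta(1-\alpha)+\alpha^2\big(\log3-\tfrac43\big).$$
Since $\log3-\frac43>\frac14$, Lemma 1 gives
$$C_1(q)\ge\tfrac23+\delta-\delta\alpha+\frac{\alpha^2}8\ge\tfrac23+\delta-2\delta^2.$$
This holds for every $q$, which establishes (4). As $2\delta^2=\frac1{8(d+1)^2}$, Theorem 3 follows. ∎
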